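\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,url}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{prop}[lemma]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\type}{\mathrm{type}}
\newcommand{\dvrp}{{\sc DVRP}}

\begin{document}

\title{Vehicle Routing with a Common Deadline\\
Is NP-Hard to Approximate Within Any Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distance-constrained vehicle routing (\dvrp) we are given an undirected
edge-weighted graph with a depot and $n$ clients, and a deadline $D$. The
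clients must be covered by as few walks as possible, each starting at the depot
and having length at most $D$. This is the case of vehicle routing with
time-windows in which every window is $[0,D]$. If the walks may start anywhere,
a $3$-approximation is known. Whether a constant ratio is possible with a depot
has been a long-standing question. We show that it is not, unless P\,=\,NP.
Our results are as follows.
\begin{itemize}
\item For every constant $\rho$, \dvrp\ is NP-hard to approximate within
$\rho$, even when the lengths are integers and $D$ is a constant depending only
on $\rho$.
\item There is no $o(\log\log n)$ approximation in polynomial time, unless NP
has bounded-error randomized algorithms with running time
$m^{O(\log\log\log m)}$ on inputs of size $m$.
\item The set-covering LP for \dvrp\ has integrality gap $\Omega(\log\log n)$.
\item For integer lengths there is a polynomial time $O((\log\log D)^2)$
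approximation. The previous ratio in terms of $D$ was $O(\log D/\log\log D)$.
\end{itemize}
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of \dvrp\ consists of an undirected graph with nonnegative edge
lengths, a depot $r$, a set of $n$ client vertices, and a deadline $D$. A
\emph{route} is a walk that starts at $r$ and has length at most $D$. We assume
that each client lies on some route, and we write $\opt$ for the least number
of routes that together visit all clients. Other vertices can be eliminated by
passing to the shortest-path metric $\dist$ on the depot and the clients. One
often requires the vehicles to return to the depot instead. A route doubles to
a tour of length at most $2D$, and the vertices of such a tour are covered by
two routes, so the two versions agree up to a factor of two.

The standard relaxation is the \emph{set-covering LP}. It gives each route $P$
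a weight $x_P\ge0$, requires the routes through each client to have total
weight at least $1$, and minimizes $\sum_P x_P$. We write $\lp$ for its value.

\dvrp\ is one of the classical routing problems \cite{LSD}. The greedy set
cover algorithm, with an orienteering algorithm \cite{Blum} choosing each
route, gives an $O(\log n)$ approximation. Nagarajan and Ravi \cite{NR} find
$O(\log\frac1\eps)\cdot\opt$ walks of length at most $(1+\eps)D$, which gives
an $O(\log D)$ approximation for integer lengths. Friggstad and Swamy
\cite{FS} improved this to $O(\log D/\log\log D)$. Constant ratios are known on
trees \cite{NR}, and in general graphs when the bound applies to the
\emph{regret} of a walk rather than its length \cite{FS}. These papers leave
open whether \dvrp\ itself has a constant ratio. We know of no earlier
lower bound on the ratio beyond the factor $2$ that follows from Hamiltonian
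path.

Our starting point is a distinction drawn by Chekuri and Korula \cite{CK} for
orienteering with time-windows, in which a single walk serves as many clients
as it can. Suppose that all window lengths are within a factor of two of each
other. Extending \cite{FW}, they obtain a constant ratio if the endpoints of
the walk are free. With prescribed endpoints, they show that the same case is
already as hard as orienteering with arbitrary deadlines. This raises the
question of whether a prescribed start really makes such problems harder. We
answer it for the covering problem, where the effect appears even with
\emph{identical} windows. With free starting points Arkin, Hassin and Levin
\cite{AHL} give a $3$-approximation, whereas with a depot we rule out every
constant. Table~\ref{table:results} summarizes the situation.

\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
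 & Earlier ratio & New ratio & New hardness \\ \hline
Free starting points & $3$ \cite{AHL} & & \\ \hline
Depot, in terms of $n$ & $O(\log n)$ & & $\Omega(\log\log n)$ \\ \hline
Depot, integer lengths & $O(\log D/\log\log D)$ \cite{FS}
  & $O((\log\log D)^2)$ & $\Omega(\log\log\log D)$ \\ \hline
Depot, lengths up to $(1+\eps)D$ & $O(\log\frac1\eps)$ \cite{NR}
  & $O((\log\log\frac1\eps)^2)$ & $\Omega(\log\log\log\frac1\eps)$ \\ \hline
\end{tabular}
\end{center}
\caption{Covering clients that share the window $[0,D]$. The hardness in terms
of $n$ uses the assumption of Theorem~\ref{thm:hard}(b). The other two assume
only P\,$\ne$\,NP.\label{table:results}}
\end{table}

\medskip
\noindent{\bf Results:} All algorithms below run in polynomial time, lengths
are encoded in binary, and logarithms are to base two.

\begin{theorem}\label{thm:hard}
(a) For every constant $\rho\ge1$ there is an integer $D$ with
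$\log\log\log D=O(\rho)$ such that it is NP-hard to approximate \dvrp\ within
$\rho$ on instances with positive integer lengths and deadline $D$.

(b) There is a constant $c>0$ such that \dvrp\ has no
$(c\log\log n)$-approximation for all large $n$, unless
$\mathrm{NP}\subseteq\mathrm{BPTIME}(m^{O(\log\log\log m)})$.
\end{theorem}

\begin{theorem}\label{thm:gap}
There are instances of \dvrp\ with arbitrarily large $n$ and
$\opt=\Omega(\log\log n)\cdot\lp$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Given $0<\delta\le D$, one can cover all clients by
$O\big((\log\log\frac{4D}{\delta})^2\big)\cdot\lp$ walks from $r$, each of
length at most $D+\delta/4$. With $\delta=1$, this is an $O((\log\log D)^2)$
approximation for integer lengths.
\end{theorem}

Since $D$ is a constant in Theorem~\ref{thm:hard}(a), pseudo-polynomial running
time does not help. Nor does a sufficiently small violation of the deadline. If
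$\eps<1/D$, a walk of integer length at most $(1+\eps)D$ is a route. Choosing
$\rho$ as large as this condition permits gives the last hardness entry of
Table~\ref{table:results}. In particular, the ratio of a bicriteria algorithm
like that of \cite{NR} must grow as $\eps$ tends to zero. The lower bounds also
apply to every problem that contains \dvrp, such as minimizing the fleet under
time-windows of equal length and a common departure time.

\medskip
\noindent{\bf Related Work:} For a single vehicle with deadlines or
time-windows, Bansal et al.\ \cite{Bansal} gave the first polylogarithmic
ratios. Zhao and Xiao \cite{ZX} recently obtained the ratio
$O(\sqrt{\log n/\log\log n})$ and showed that it is tight for general windows
unless NP has subexponential algorithms. Their lower bound uses nested windows.
With identical windows the single-vehicle problem is ordinary orienteering,
which has a constant ratio \cite{Blum}, so our hardness has a different source.
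Our results do not decide whether the single-vehicle deadline problem has a
constant ratio in polynomial time.

Several of our ingredients are standard. The hard set systems are those of Lund
and Yannakakis \cite{LY}, built with universal sets \cite{NSS}. The random
coloring of Lemma~\ref{lem:color} is the usual counting bound for cylinder
intersections from multiparty communication complexity \cite{BNS}. Grids whose
lines are unique paths appear in lower bounds for shortcuts \cite{Hesse}, and
Lemma~\ref{lem:few} uses the familiar fact that a monotone path crosses the
middle layers of a product quickly. Theorem~\ref{thm:alg} combines the rounding
theorem of \cite{FS} with the dyadic splitting of intervals used in \cite{CK}.

\section{Preliminaries and General Techniques}
\label{sec:prelims}

We reduce from hitting set. The natural plan is to have a path from the depot,
called a \emph{lane}, for each vertex of a hypergraph, and to let the lanes of
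a hyperedge meet in a client. The obstacle is that a vehicle can change lanes
wherever they meet, and covering by arbitrary paths in an acyclic graph is an
easy flow problem.

We do not forbid lane changes. Instead, we make them use up a resource. Each
lane carries a label of $N$ digits and passes through $N$ stages. A vehicle
that changes lanes within stage $j$ must either lower its $j$th digit or end
its route in that stage. Most labels have digit sum within $O(\sqrt N)$ of the
mean, where the constant depends on the base, and a vehicle can lower its digit
sum only $O(\sqrt N)$ times within that range. A fleet that is too small,
however, needs lane changes in a constant fraction of each of the $N$ stages.
For large $N$ this is impossible.

The next subsection shows how a single deadline can enforce such rules. The one
after it describes the hypergraphs that we start from.

\subsection{The General Framework}

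\begin{definition}\label{def:lanes}
A \emph{lane system} with parameters $R,\Theta$ consists of a set of
\emph{junctions} and a family of nonempty sequences of junctions, called
\emph{lanes}. Each junction $v$ has a \emph{position} $p(v)\in\{1,\dots,R\}$
and a \emph{threshold} $\theta(v)\in\{0,\dots,\Theta-1\}$. Each lane $P$ has a
\emph{grade} $g(P)\in\{0,\dots,\Theta-1\}$. Along a lane $P$ the positions
strictly increase, and the thresholds are nondecreasing and at most $g(P)$.
\end{definition}

The graph of a lane system has the junctions and the depot $r$ as vertices. For
each lane it contains a path from $r$ through the junctions of that lane, in
order. Parallel edges are kept, so every edge \emph{belongs} to exactly one
lane. The graph is undirected. We call a traversal of an edge \emph{forward} if
it follows the order of the lane.

\begin{lemma}\label{lem:lengths}
The edges can be given positive integer lengths so that, with
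$D=3^{2R\Theta}$, the following hold.
\begin{enumerate}
\item[(i)] The path of every lane is a route.
\item[(ii)] A route traverses edges only forward.
\item[(iii)] After traversing an edge of a lane $P$, a route visits only
junctions $v$ with $\theta(v)\le g(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the integers
\[
S(r)=D,\qquad S(v)=D\cdot3^{-2R\theta(v)-p(v)},\qquad
t(P)=D\cdot3^{-2R(g(P)+1)}.
\]
If $u$ immediately precedes $v$ on the path of $P$, then $S(u)\ge3S(v)$. Give
this edge the length $S(u)-S(v)+t(P)$, and call $t(P)$ its \emph{toll}. A
forward walk from $r$ to $v$ has length $D-S(v)$ plus its tolls. It is
therefore a route exactly when its tolls sum to at most $S(v)$.

The path of $P$ has at most $R$ edges. Its tolls sum to at most
$3^Rt(P)=D\cdot3^{-2Rg(P)-R}$, which is at most $S(v)$ for every junction $v$
on $P$. This proves (i).

Suppose that the first backward step of a walk from $r$ goes from $v$ to $u$.
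The length of the walk after this step is at least
$(D-S(v))+(S(u)-S(v))>D$. This proves (ii). Finally, $\theta(v)>g(P)$ implies
$S(v)<t(P)$, which proves (iii).
\end{proof}

\subsection{Hard instances of hitting set}

An \emph{$(f,q)$-hypergraph}, for $f,q\ge2$, has a vertex set $W$ divided into
parts numbered $0,\dots,f-1$. It has a nonempty family $E$ of nonempty
hyperedges, each with at most one vertex in any part. Every hyperedge has one
of $q$ colors, and hyperedges of the same color are disjoint. Let $\tau$ be the
least size of a set of vertices that hits every hyperedge, and let $\tau^*$ be
the fractional optimum. A vertex lies in at most $q$ hyperedges, so
\begin{equation}\label{eq:edges}
|E|\le q\tau.
\end{equation}

We use the following form of the PCP and parallel repetition theorems
\cite{Feige,Raz}. There is a constant $\gamma<1$ such that, for every $k\ge1$,
a 3SAT formula of size $m$ can be converted in time $m^{O(k)}$ into a label
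cover instance with these properties. Its graph is bipartite and
$15^k$-regular, with sides $A$ and $B$. The label sets $\Sigma_A$ and
$\Sigma_B$ have sizes $7^k$ and $2^k$. Each edge $uv$ has a map
$\pi_{uv}:\Sigma_A\to\Sigma_B$, and is satisfied by labels $\alpha,\beta$ if
$\pi_{uv}(\alpha)=\beta$. If the formula is satisfiable, some labeling
satisfies all edges. Otherwise no labeling satisfies more than a $\gamma^k$
fraction. (The clause-variable game of \cite{Feige} has degrees $3^k$ and
$5^k$. Replacing each vertex by as many copies as its degree, and each edge by
a complete bipartite graph, makes it regular and preserves its value.)

The next lemma is the reduction of \cite{LY}. We include the proof because we
need the bounds on $f$ and $q$.

\begin{lemma}\label{lem:hitting}
For every integer $T\ge2$ there are $f=T^{O(1)}$ and $q=2^{O(T)}$ for which the
following holds. From a 3SAT formula of size $m$ one can compute an
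$(f,q)$-hypergraph and a number $\tau_0$, in time
$m^{O(\log T)}2^{T^{O(1)}}$. If the formula is satisfiable then
$\tau\le\tau_0$, and otherwise $\tau>T\tau_0$.
\end{lemma}
\begin{proof}
Take $k=O(\log T)$ with $\gamma^k<1/(8T^2)$. We need a family $\mathcal F$ of
subsets of $\Sigma_B$ such that, for all disjoint $I,J\subseteq\Sigma_B$ with
$|I|+|J|\le4T$, some $F\in\mathcal F$ contains $J$ and avoids $I$. There are at
most $(2^{k+1}+1)^{4T}$ such pairs, and a random subset works for a given pair
with probability at least $2^{-4T}$. The greedy algorithm therefore finds such
a family of size $2^{O(T)}$ in time $2^{T^{O(1)}}$.

Let $W=(A\times\Sigma_A)\cup(B\times\Sigma_B)$. For every edge $uv$ and every
$F\in\mathcal F$, create the hyperedge
\[
\{(u,\alpha):\pi_{uv}(\alpha)\in F\}\ \cup\ \{(v,\beta):\beta\notin F\}.
\]
The part of a vertex is given by its side and its label, so $f=7^k+2^k$. Split
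the label cover graph into $15^k$ perfect matchings, and color a hyperedge by
$F$ and the matching containing $uv$. Thus $q=15^k|\mathcal F|$. Put
$\tau_0=|A|+|B|=2|A|$.

A labeling that satisfies every edge is a hitting set of size $\tau_0$.
Conversely, suppose that a hitting set has size at most $T\tau_0$, and let
$L(u)$ be the set of labels that it contains at $u$. By regularity,
$|L(u)|+|L(v)|$ averages at most $2T$ over the edges. It is thus at most $4T$
on at least half of them. On such an edge $\pi_{uv}(L(u))$ meets $L(v)$, since
otherwise some $F\in\mathcal F$ gives a hyperedge that is not hit. Choose a
random label from every nonempty $L(u)$. Each of these edges is satisfied with
probability at least $1/(4T^2)$. Some labeling then satisfies a $1/(8T^2)$
fraction of all edges, so the formula is satisfiable.
\end{proof}

\section{The Reduction}
\label{sec:reduction}

Fix an $(f,q)$-hypergraph, and set
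\[
s=128fq^5,\qquad M=f^2s,\qquad N=(13qfM)^2,\qquad Q=s^{f-1}M^N.
\]
These numbers depend only on $f$ and $q$. We build an instance of \dvrp\ whose
optimum is within a factor of $8$ of $\tau Q$. We first describe one gadget,
then connect many copies of it, and finally count lane changes.

\subsection{A gadget on a grid}

Let $X=\{0,\dots,s-1\}^f$, with coordinates numbered $0,\dots,f-1$. A
\emph{line} in \emph{direction} $a$ is a set of $s$ points that agree in all
coordinates except $a$. The \emph{signature} of a line $\lambda$ in direction
$a$ is
\[
\sig(\lambda)=a+f\sum_{i\ne a}x_i\qquad(x\in\lambda),
\]
an integer in $\{0,\dots,M-1\}$.

Call a coloring of $X$ with $q$ colors \emph{balanced} if, whenever $Z$ is the
complement of a union of lines, each color appears on at least
$|Z|/q-s^f/(8q^2)$ points of $Z$.

\begin{lemma}\label{lem:color}
A uniformly random coloring is balanced with probability at least $19/20$.
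\end{lemma}
\begin{proof}
There are $fs^{f-1}$ lines, and hence at most $2^{fs^{f-1}}$ sets $Z$. By
Hoeffding's inequality, a given set and color fail with probability at most
\[
\exp\big(-s^f/(32q^4)\big)=\exp\big(-4qfs^{f-1}\big).
\]
The union bound gives failure probability at most $qe^{-3q}<1/20$.
\end{proof}

Fix a balanced coloring. For each $x\in X$, partition $W$ into \emph{blocks}:
the hyperedges that have the color of $x$, and a singleton for each remaining
vertex. The gadget has a junction $(x,e)$ for each point $x$ and each of its
blocks $e$. The junction is a client if $e$ is one of the hyperedges with the
color of $x$.

A \emph{track} is a pair $(w,\lambda)$, where $w\in W$ and $\lambda$ is a line
whose direction is the part of $w$. The track runs through the points
$x\in\lambda$ in increasing order, visiting at each the junction whose block
contains $w$. Each $w$ has $s^{f-1}$ tracks. Exactly one track passes through
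$(x,e)$ for each $w\in e$, and these tracks have distinct directions.

\begin{lemma}\label{lem:gadget}
Any set of at most $\tau s^{f-1}/4$ tracks misses at least $\tau s^f/(8q)$
clients of the gadget.
\end{lemma}
\begin{proof}
Let $Y(x)$ be the set of $w$ whose track through the point $x$ is chosen. Then
$\sum_x|Y(x)|\le\tau s^f/4$, so at least half of the points have
$|Y(x)|\le\tau/2$. At such a point $Y(x)$ misses at least $\tau/2$ hyperedges,
since adding a vertex from each missed hyperedge produces a hitting set.

For $e\in E$ let $Z_e=\{x:Y(x)\cap e=\emptyset\}$. We have just shown that
$\sum_e|Z_e|\ge\tau s^f/4$. Each $Z_e$ is the complement of a union of lines.
Whenever $x\in Z_e$ has the color of $e$, the client $(x,e)$ is missed. By
balance and (\ref{eq:edges}), the number of missed clients is at least
\[
\sum_{e\in E}\Big(\frac{|Z_e|}{q}-\frac{s^f}{8q^2}\Big)
\ \ge\ \frac{\tau s^f}{4q}-\frac{\tau s^f}{8q}\ =\ \frac{\tau s^f}{8q}.
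\]
\end{proof}

\subsection{Connecting the gadgets}

A \emph{label} is a vector in $\{0,\dots,M-1\}^N$. For each \emph{stage}
$j\in\{1,\dots,N\}$ and each label $z$, make a copy of the gadget, called the
\emph{cell} $(j,z)$. The clients of the instance are the clients of all cells.

There is a lane $(w,\lambda,b)$ for every track $(w,\lambda)$ and every label
$b$. It goes through the stages in order. In stage $j$ it follows the track
$(w,\lambda)$ in the cell $(j,z)$ given by
\begin{equation}\label{eq:cell}
z_i=b_i\quad(i\ne j),\qquad z_j\equiv b_j-\sig(\lambda)\pmod M.
\end{equation}
Thus every track of every cell is followed by exactly one lane, and every
$w\in W$ has exactly $Q$ lanes.

The grade of a lane is its label read in base $M$. The threshold of a junction
reads only the digits before its stage. Precisely, for a lane $P$ with label
$b$ and a junction $v=(x,e)$ in the cell $(j,z)$, put
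\[
g(P)=\sum_{i=1}^Nb_iM^{N-i},\qquad
\theta(v)=\sum_{i<j}z_iM^{N-i},\qquad
p(v)=(j-1)fs+1+\sum_ix_i.
\]
This is a lane system with $R=Nfs$ and $\Theta=M^N$. Indeed, positions increase
along each track and from one stage to the next. By (\ref{eq:cell}), the
thresholds on a lane are obtained from its grade by keeping longer and longer
prefixes of its digits. We take the lengths and the deadline from
Lemma~\ref{lem:lengths}.

By Lemma~\ref{lem:lengths}(ii), a route visits one cell in each of the stages
$1,\dots,j$ for some $j$, and at most $fs$ junctions in each of these cells. It
enters each cell by one edge, and leaves each cell but the last by one edge. We
say that it \emph{enters on} and \emph{leaves on} the labels of the lanes to
which these edges belong.

A route is \emph{straight} in a cell if the cell is not its last, and its
entering edge, its edges inside the cell and its leaving edge all belong to one
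lane. It then visits exactly the junctions of one track. In every other cell
that it visits, the route \emph{strays}.

\begin{lemma}\label{lem:drop}
Suppose that a route strays in a cell of stage $j$ that is not its last cell,
entering on $b$ and leaving on $b'$. Then $b'_i=b_i$ for $i\ne j$, and
$b'_j<b_j$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:cell}). Let $\lambda$ and $\lambda'$ be
the lines of the entering and leaving lanes. We show that
$\sig(\lambda)\ne\sig(\lambda')$. If their directions differ, the signatures
differ modulo $f$. Suppose that both have direction $a$. The route changes
lanes at some junction of the cell, and the lanes through a junction have
distinct directions. So some edge of the route inside the cell has a direction
other than $a$. Each edge inside the cell increases the coordinate of its
direction by one and leaves the others unchanged. Hence $\sum_{i\ne a}x_i$ is
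larger where the route leaves than where it enters, and
$\sig(\lambda')>\sig(\lambda)$.

Both signatures lie in $\{0,\dots,M-1\}$, so (\ref{eq:cell}) gives
$b'_j\ne b_j$. Suppose that $b'_j>b_j$. The leaving edge ends at a junction of
stage $j+1$ with threshold
\[
\sum_{i\le j}b'_iM^{N-i}\ \ge\ \sum_{i\le j}b_iM^{N-i}+M^{N-j}
\ >\ \sum_{i=1}^Nb_iM^{N-i}.
\]
The last quantity is the grade of the entering lane. This contradicts
Lemma~\ref{lem:lengths}(iii).
\end{proof}

Let $\mu=(N-1)(M-1)/2$. Call the cell $(j,z)$ \emph{central} if
$|\sum_{i\ne j}z_i-\mu|\le M\sqrt N$. A uniformly random digit has variance
less than $M^2/12$. By Chebyshev's inequality, at least $11/12$ of the cells in
every stage are central.

\begin{lemma}\label{lem:few}
A route strays in at most $4M\sqrt N$ central cells.
\end{lemma}
\begin{proof}
Follow the digit sum of the label on which the route enters its successive
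cells. This sum is unchanged after a cell in which the route is straight. By
Lemma~\ref{lem:drop}, it strictly decreases after a cell in which the route
strays. The cells in which the route strays are therefore entered with distinct
sums. By (\ref{eq:cell}), a central cell is entered with a sum between
$\mu-M\sqrt N$ and $\mu+M\sqrt N+M-1$. This range contains at most
$2M\sqrt N+M\le4M\sqrt N$ integers.
\end{proof}

\subsection{Putting the pieces together}

\begin{prop}\label{prop:main}
For every coloring of $X$, the instance satisfies $\opt\le\tau Q$ and
$\lp\le\tau^*Q$. If the coloring is balanced, then $\opt>\tau Q/8$.
\end{prop}
\begin{proof}
A client $(x,e)$ in any cell lies on one lane of each $w\in e$, and all lanes
are routes. So the $\tau Q$ lanes of a minimum hitting set cover all clients.
Likewise, giving every lane of $w$ the weight of $w$ in an optimal fractional
hitting set yields an LP solution of value $\tau^*Q$.

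Now let the coloring be balanced, and suppose that at most $\tau Q/8$ routes
cover all clients. Call a cell \emph{light} if at most $\tau s^{f-1}/4$ of
these routes visit it. A stage has $M^N$ cells and each route visits at most
one of them, so at least half of its cells are light. Hence at least $M^N/3$
cells of each stage are both light and central.

In a light cell, the straight routes miss at least $\tau s^f/(8q)$ clients, by
Lemma~\ref{lem:gadget}. These clients must be visited by routes that stray
there. Each such route visits at most $fs$ of them, so at least
$\tau s^{f-1}/(8qf)$ routes stray in the cell. Count the pairs consisting of a
route and a central cell in which it strays. Together with
Lemma~\ref{lem:few}, we obtain
\[
N\cdot\frac{M^N}{3}\cdot\frac{\tau s^{f-1}}{8qf}
\ \le\ \frac{\tau Q}{8}\cdot4M\sqrt N.
\]
This says that $\sqrt N\le12qfM$, contrary to the choice of $N$.
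\end{proof}

It remains to bound the size of the instance. The numbers $s$, $M$ and $N$ are
$(fq)^{O(1)}$. There are at most $|W|s^fNM^N$ junctions and $|W|QNs$ edges, and
$\log D=O(NfsM^N)$. Thus
\begin{equation}\label{eq:size}
\text{encoding length}\ \le\ |W|^{O(1)}\,2^{(fq)^{O(1)}},\qquad
n\le|W|\,2^{(fq)^{O(1)}},\qquad
\log D\le2^{(fq)^{O(1)}}.
\end{equation}
Given the coloring, the instance can be written down in time polynomial in its
length.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply the construction to the hypergraph of Lemma~\ref{lem:hitting}. By
Proposition~\ref{prop:main}, a satisfiable formula gives $\opt\le\tau_0Q$. An
unsatisfiable formula gives $\opt>(T/8)\tau_0Q$, provided that the coloring is
balanced. Also $(fq)^{O(1)}=2^{O(T)}$.

For (a), take $T=\lceil8\rho\rceil$. Then $f$, $q$ and $D$ depend only on
$\rho$, and exhaustive search finds a balanced coloring in constant time. The
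reduction is deterministic and polynomial. By (\ref{eq:size}),
$\log\log\log D=O(T)=O(\rho)$.

For (b), take $T=\lfloor c_1\log\log m\rfloor$ and choose the coloring at
random. Let the constant $c_1>0$ be small enough that the factors
$2^{2^{O(T)}}$ in (\ref{eq:size}) are at most $m$ for large $m$. The factor
$2^{T^{O(1)}}$ in Lemma~\ref{lem:hitting} is then at most $m$ as well. The
reduction takes time $m^{O(\log\log\log m)}$, and $\log\log n\le2\log\log m$
for large $m$. For $c=c_1/32$ we get $c\log\log n\le T/8$. By
Lemma~\ref{lem:color}, a $(c\log\log n)$-approximation would decide 3SAT with
error probability at most $1/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $W$ have $f=2k$ vertices, each in its own part. Let $E$ consist of all
$k$-element subsets, each with its own color, so that $q\le4^k$. Then
$\tau=k+1$ and $\tau^*=2$. With a balanced coloring,
Proposition~\ref{prop:main} gives $\opt>\frac{k+1}{16}\lp$. By (\ref{eq:size}),
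$\log\log n=O(k)$. Since $n\ge\opt$, the number of clients tends to infinity
with $k$.
\end{proof}

\section{An $O((\log\log D)^2)$-approximation}
\label{sec:alg}

The lengths in Lemma~\ref{lem:lengths} use a separate order of magnitude for
each grade. We now show that many orders of magnitude are necessary for
hardness: the approximation ratio can be made polylogarithmic in their number.

The \emph{regret} $\reg(P)$ of a walk $P$ from $r$ to $v$ is its length minus
$\dist(r,v)$. By the triangle inequality, the regret of a prefix does not
decrease as the prefix grows. We use two known results.
\begin{itemize}
\item A solution of the set-covering LP with polynomial support and value
$O(\lp)$ can be found in polynomial time. This is the standard application of
the ellipsoid method to the dual, with a constant-factor algorithm for rooted
orienteering \cite{Blum} as an approximate separation oracle; see \cite{FS}.
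\item Friggstad and Swamy \cite{FS} prove the following rounding theorem. Let
$U$ be a nonempty set of clients. Suppose we are given weights of total $K$ on
walks from $r$ of regret at most $\Delta$, such that each client of $U$ is
covered with weight at least $1$. Then $U$ can be covered in polynomial time by
$O(K)$ walks from $r$ of regret at most $\Delta$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Compute an LP solution $x$ as above. Let $\sigma(v)=D-\dist(r,v)$. If a route
$P$ visits $v$, then at most $\sigma(v)$ of its length comes after that visit.
Its endpoint is therefore at distance at least $D-2\sigma(v)$ from $r$, and
\begin{equation}\label{eq:regret}
\reg(P)\le2\sigma(v).
\end{equation}

For $t\ge0$, let $\type(t)$ be the least integer $i\ge0$ with $t\le\delta2^i$.
Note that $\delta2^{\type(t)}\le\max\{\delta,2t\}$. The type of a route is the
type of its regret. Let $h$ be the least integer with $2^h>\type(2D)$, so that
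$h=O(\log\log\frac{4D}{\delta})$. We use the dyadic intervals of
$\{0,\dots,2^h-1\}$, that is, the intervals whose size is a power of two and
whose first element is a multiple of their size. For such an interval $I$, let
$x(I)$ be the total weight of the routes with type in $I$. Each type lies in
$h+1$ dyadic intervals, so $\sum_Ix(I)=(h+1)\sum_Px_P$.

By (\ref{eq:regret}), every route through $v$ has its type in
$\{0,\dots,\type(2\sigma(v))\}$. This set is a union of at most $h+1$ dyadic
intervals. For one of them, the routes with type in that interval cover $v$
with weight at least $1/(h+1)$. Assign $v$ to such an interval.

Let $U_I$ be the set of clients assigned to $I$, and put
$\Delta_I=\delta2^{\max I}$. The routes with type in $I$ have regret at most
$\Delta_I$. Every $v\in U_I$ satisfies
$\Delta_I\le\max\{\delta,4\sigma(v)\}$. If $U_I$ is nonempty, multiply the
weights of these routes by $h+1$ and apply the rounding theorem. This covers
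$U_I$ by $O((h+1)x(I))$ walks of regret at most $\Delta_I$.

Divide the visits of each such walk into four consecutive groups, according to
the quarter of $[0,\Delta_I]$ that contains the regret of the prefix up to the
visit. For each group that includes a client of $U_I$, take a shortest path
from $r$ to the first such client, and then follow the walk to the last such
client $v$. The regret of the new walk is a difference of two prefix regrets in
the same group, so it is at most $\Delta_I/4$. Its length is at most
\[
\dist(r,v)+\max\{\delta/4,\sigma(v)\}\ \le\ D+\delta/4.
\]
These walks cover all clients, and their number is
$O(h+1)\sum_Ix(I)=O((h+1)^2)\cdot\lp$. If the lengths and $D$ are integers and
$\delta=1$, each of them is a route.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

Some questions remain open.
\begin{itemize}
\item In terms of $n$, the best ratio for \dvrp\ lies between
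$\Omega(\log\log n)$, under the assumption of Theorem~\ref{thm:hard}(b), and
$O(\log n)$. Is there an $O(\log\log n)$ approximation? In terms of $D$, the
gap is between $\log\log\log D$ and $(\log\log D)^2$.

\item Our graphs are far from planar. Does \dvrp\ have a constant ratio in
planar graphs, or in the Euclidean plane?

\item The reduction needs every client to be served, since a small fleet may
miss only a tiny fraction of them. It therefore says nothing about the
maximization problem of \cite{CK}. Does orienteering with windows of nearly
equal length and a prescribed start have a constant ratio in polynomial time?
\end{itemize}

\end{document}
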